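\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\GEFA}{\ensuremath{\mathcal E}-\textsc{GEFA}\xspace}
\newcommand{\LPA}{\ensuremath{\mathcal E}-\textsc{LPA}\xspace}
\newcommand{\defproblem}[3]{\begin{center}\fbox{\begin{minipage}{.9\linewidth}
\textsc{#1}\\ \textbf{Input:} #2\\ \textbf{Question:} #3
\end{minipage}}\end{center}}

\title{Short Hardness Proofs for Fair Division\\
with Binary Valuations on Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of indivisible goods among agents who have additive
$0/1$ valuations and compare themselves only with their neighbors in an
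undirected graph. Misra and Nayak proved that deciding the existence of a
locally envy-free and Pareto-efficient allocation is NP-complete even when the
graph is a path. We give a short proof of this theorem. The reduction is from
\textsc{Exact Cover by 3-Sets}: each triple becomes three consecutive agents who
approve precisely that triple, and there are no auxiliary goods. The same
reduction shows NP-completeness on paths for local proportionality together with
Pareto efficiency.

The observation behind the proof also gives their remaining hardness results for
local envy-freeness, in stronger forms and on other graphs. With only two
distinct valuations, the problem is both NP-complete and W[1]-hard in the number
of goods. With arbitrarily many distinct $0/1$ valuations, it is NP-complete on
trees with a vertex cover of size two. Unless $\mathrm P=\mathrm{NP}$, this
gives a negative answer to their question about membership in XP for the vertex
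cover number.
\end{abstract}

\section{Introduction}

In a fair division problem, a set of indivisible goods has to be shared among
agents who may disagree about what the goods are worth. Two demands are commonly
placed on the outcome. It should be \emph{envy-free}, meaning that nobody would
rather have somebody else's bundle, and it should be \emph{Pareto-efficient},
meaning that nobody can be helped without somebody being harmed. Either demand
is easy to meet by itself, but a single good wanted by two agents already shows
that they can conflict.

When the agents form a social network, it is reasonable to forbid envy only
between neighbors. One might hope that this makes the problem easy if the
network is sparse and the valuations are \emph{binary}, so that each agent just
approves or disapproves of each good. Misra and Nayak~\cite{MN} showed that it
does not: the problem is NP-complete even if the agents sit on a path.

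The purpose of this paper is to give a simpler explanation for this fact.
Suppose that three agents in a row approve the same three goods and nothing
else. If one of them gets one of these goods, envy forces the other two to get
one each. The three agents therefore take the whole triple or none of it.
Handing out all the goods to such groups is an exact cover problem.

\subsection{Related Work}

Local versions of envy-freeness and proportionality were studied for a divisible
resource by Abebe, Kleinberg, and Parkes~\cite{AKP} and by Bei, Qiao, and
Zhang~\cite{BQZ}. For indivisible goods, Beynier et al.~\cite{Beynier} treat
house allocation, where each agent receives one item. Bredereck, Kaczmarczyk,
and Niedermeier~\cite{BKN} allow arbitrary bundles and directed networks, and
Eiben et al.~\cite{EGHO} study structural parameters of the network. It is
observed in~\cite[Observation~3]{BKN} that, under identical valuations, being
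empty-handed propagates along the network. Our Lemma~\ref{lem:team} is a
localized form of this observation.

The closest work is that of Misra and Nayak~\cite{MN}, whose model we use. Their
proof for paths~\cite[Theorem~9 and Corollary~10]{MN} is the only one we know
of. It starts from \textsc{Linear SAT}, in a normal form obtained by inspecting
the hardness proof for that problem. It has separate gadgets for variables,
isolated clauses, and coupled clauses, each with auxiliary goods whose owners
must be determined before a truth assignment can be read off. Four further
reductions in~\cite{MN} deal with two agent types, the number of goods, the
vertex cover number, and local proportionality.

Exact cover is a familiar source of hardness in fair division. Aziz et
al.~\cite[Theorem~11]{AGMW} use it for envy-freeness without a network. So do
Segal-Halevi, Hassidim, and Aziz~\cite{SHA}, whose reduction for ordinal
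preferences also has three agents per triple, along with additional items.
Bouveret et al.~\cite{BCEIP} use it in a different model, where the
\emph{goods} lie on a path and bundles must be connected. Our point is that on a
path of agents, the groups of three need no supporting machinery.

\subsection{Our Contributions}

Throughout, valuations are additive and binary, the network is undirected, and
allocations are required to be Pareto-efficient. The only hardness results we
rely on are the standard ones for \textsc{Exact Cover by 3-Sets} and
\textsc{Clique}.

\paragraph*{Paths.}
Our main contribution is a proof of NP-completeness for local envy-freeness on
paths that uses one gadget and no auxiliary goods (Theorem~\ref{thm:path}).

\paragraph*{Few Agent Types and Few Goods.}
One reduction from \textsc{Clique} shows NP-completeness with two agent types
and W[1]-hardness in the number of goods, the latter also with two agent types
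(Theorem~\ref{thm:types}). This implies both~\cite[Theorem~3]{MN}
and~\cite[Theorem~4]{MN}.

\paragraph*{Vertex Cover.}
We show NP-completeness on trees with a vertex cover of size two
(Theorem~\ref{thm:vc}). This strengthens the W[1]-hardness
of~\cite[Theorem~8]{MN} and, unless $\mathrm P=\mathrm{NP}$, rules out the XP
algorithm asked about at the end of that paper.

\paragraph*{Proportionality.}
The reduction for paths also shows NP-completeness for local proportionality
(Theorem~\ref{thm:lp}). Thus~\cite[Theorem~11]{MN}, which is stated for general
graphs, needs no separate construction and holds on paths. To complete the
picture, we derive the one algorithmic theorem of that
paper~\cite[Theorem~17]{MN} by a standard matching argument
(Theorem~\ref{thm:qp}).

\section{Preliminaries}

An instance consists of a set $A$ of agents, a set $R$ of goods, a simple
undirected graph $H$ on $A$, and a set $R_i\subseteq R$ of \emph{approved} goods
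for each agent $i$. The value of a bundle $B\subseteq R$ to $i$ is
$\nu_i(B)=|B\cap R_i|$. Two agents have the same \emph{type} if they approve the
same goods. We write $N(i)$ for the set of neighbors of $i$ in $H$, and set
$d(i)=|N(i)|$, $N[i]=N(i)\cup\{i\}$, and $N[K]=\bigcup_{i\in K}N[i]$ for
$K\subseteq A$.

An \emph{allocation} $\pi$ gives pairwise disjoint bundles $\pi(i)\subseteq R$
to the agents, and we say that $i$ \emph{holds} the goods in $\pi(i)$. It is
\emph{Pareto-efficient} if no allocation gives every agent at least as much
value and some agent strictly more. We use three notions of fairness, each
requiring a condition for every agent $i$.
\begin{itemize}
\item \textbf{Local (or graph) envy-freeness:}
$\nu_i(\pi(i))\ge\nu_i(\pi(j))$ for all $j\in N(i)$.
\item \textbf{Local proportionality:}
$\nu_i(\pi(i))\ge\frac{1}{d(i)+1}\sum_{j\in N[i]}\nu_i(\pi(j))$.
\item \textbf{Quasi-global proportionality:}
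$\nu_i(\pi(i))\ge\frac{1}{d(i)+1}\,\nu_i(R)$.
\end{itemize}
The first implies the second, since the largest of several numbers is at least
their average. Following~\cite{MN}, we name the corresponding problems as
follows.

\defproblem{Graph Envy-Free Allocation (\GEFA)}{Agents, goods, valuations, and
a graph on the agents.}{Is some allocation both Pareto-efficient and locally
envy-free?}

\defproblem{Locally Proportional Allocation (\LPA)}{Agents, goods, valuations,
and a graph on the agents.}{Is some allocation both Pareto-efficient and locally
proportional?}

A good that nobody approves affects neither fairness nor efficiency, so we
assume that there is none. The next fact is well known; see, for
example,~\cite{BBN}.

\begin{observation}\label{obs:po}
An allocation is Pareto-efficient if and only if every good is held by an agent
who approves it.
\end{observation}

\begin{proof}
If a good is not held by an approver, handing it to one helps her and harms
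nobody. If all goods are held by approvers, the agents' values sum to $|R|$,
which no allocation exceeds.
\end{proof}

In particular, \GEFA and \LPA belong to NP for binary valuations, with the
allocation as a certificate.

Call a set $K$ of agents a \emph{team for} $Z\subseteq R$ if $H[K]$ is connected
and every member of $K$ approves exactly the goods of $Z$. All our reductions
rest on the following lemma.

\begin{lemma}\label{lem:team}
Let $K$ be a team for $Z$, and let $\pi$ be locally envy-free, or just locally
proportional. If some agent of $N[K]$ holds a good of $Z$, then every member of
$K$ holds a good of $Z$. In particular, if $|K|>|Z|$, then no agent of $N[K]$
holds a good of $Z$.
\end{lemma}

\begin{proof}
Let $i\in K$. If an agent of $N[i]$ holds a good of $Z$, then fairness requires
$\nu_i(\pi(i))>0$, so $i$ holds a good of $Z$. Apply this once to find a member
of $K$ who holds such a good, and then repeatedly along the edges of the
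connected graph $H[K]$. The last claim follows because bundles are disjoint.
\end{proof}

We reduce from two problems. In \textsc{Exact Cover by 3-Sets} (X3C), we are
given a finite set $U$ and a family $\mathcal S$ of three-element subsets of
$U$, and ask whether some subfamily partitions $U$. In \textsc{Clique}, we are
given a graph $G=(V,E)$ and an integer $k$, and ask whether $G$ has $k$ pairwise
adjacent vertices. Both are NP-complete~\cite{GJ}, and \textsc{Clique} is
W[1]-hard with parameter $k$~\cite{DF}. Setting aside trivial instances, we
assume that every element of $U$ lies in some triple and that $2\le k\le|V|$.
All our reductions run in polynomial time. A parameterized problem is in XP if
it can be solved in time $|I|^{f(k)}$, where $|I|$ is the input size, $k$ is the
parameter, and $f$ is computable.

\section{Envy-Freeness}

\subsection{NP-hardness on paths}

\begin{theorem}\label{thm:path}
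\GEFA with $0/1$ valuations is NP-complete, even if the graph is a path and each
agent approves at most three goods.
\end{theorem}

\begin{proof}
Let $(U,\mathcal S)$ be an instance of X3C. The goods are the elements of $U$.
For each $S\in\mathcal S$, create a team for $S$ consisting of three agents on a
path. Join these paths end to end, placing between consecutive teams one
\emph{separator} agent who approves nothing (Figure~\ref{fig:path}).

In the forward direction, take an exact cover. For each of its triples $S$, give
the three goods of $S$ to the three members of its team, one each. Every good
goes to an approver, so the allocation is Pareto-efficient. Teammates have
bundles of equal value, and separators neither want nor hold anything, so no
agent envies a neighbor.

In the reverse direction, take a Pareto-efficient and locally envy-free
allocation. Select those triples $S$ whose team holds at least one good of $S$.
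Every good is held by an approver, so the selected triples cover $U$. By
Lemma~\ref{lem:team}, each of the three members of the team of a selected triple
$S$ holds a good of $S$, so the team holds all of $S$. No good is held by two
teams, so the selected triples are pairwise disjoint. They form an exact cover.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[
 member/.style={circle,draw,fill=black!15,minimum size=7mm,inner sep=0pt},
 sep/.style={circle,draw,fill=white,minimum size=7mm,inner sep=0pt}]
\draw (0,0) -- (12,0);
\foreach \x in {0,1.2,2.4} {\node[member] at (\x,0) {$S_1$};}
\foreach \x in {4.8,6,7.2} {\node[member] at (\x,0) {$S_2$};}
\foreach \x in {9.6,10.8,12} {\node[member] at (\x,0) {$S_3$};}
\foreach \x in {3.6,8.4} {\node[sep] at (\x,0) {$\emptyset$};}
\end{tikzpicture}
\caption{The entire reduced instance for $\mathcal S=\{S_1,S_2,S_3\}$. Each
agent is labeled with the set of goods she approves.}
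\label{fig:path}
\end{figure}

The separators serve only to connect the graph. Deleting them gives the same
theorem for disjoint unions of three-vertex paths. If every agent is required to
approve something, add for each separator a good that only she approves. She
holds it in every Pareto-efficient allocation, and nobody envies her for it.

\subsection{NP-hardness for two agent types and W-hardness parameterized by goods}

We now use teams that are too large to be served. As in~\cite[Theorem~4]{MN},
which also uses oversized groups of agents, we provide $k$ goods for the
vertices of a clique and $\binom k2$ goods for its edges. One such team and one
inequality then suffice.

\begin{theorem}\label{thm:types}
\GEFA with $0/1$ valuations and two agent types is NP-complete, and it is
W[1]-hard when parameterized by the number of goods.
\end{theorem}

\begin{proof}
Let $(G=(V,E),k)$ be an instance of \textsc{Clique}, and put $\ell=\binom k2$.
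The goods form two disjoint sets $P$ and $Q$, with $|P|=k$ and $|Q|=\ell$. The
agents are as follows.
\begin{itemize}
\item Each vertex $v\in V$ is an agent who approves $P\cup Q$.
\item Each edge $uv\in E$ is an agent who approves $Q$ and is adjacent to $u$
and $v$.
\item There are \emph{guards} $g_0,\dots,g_\ell$ who approve $Q$. The guard
$g_0$ is adjacent to the other guards and to all vertex agents.
\end{itemize}
There are no other adjacencies. The instance has two agent types and $k+\ell$
goods.

In the forward direction, take a clique on $k$ vertices. Give each of its
vertices one good of $P$ and each of its edges one good of $Q$. This is
Pareto-efficient. No neighbor of an edge agent or a guard holds a good of $Q$,
so these agents are not envious. The neighbors of a vertex agent $v$ hold at
most one good each, and they hold none unless $v$ is in the clique, in which
case $v$ has a good too.

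In the reverse direction, let $\pi$ be Pareto-efficient and locally envy-free.
The guards are a team of $\ell+1$ agents for $Q$, so by Lemma~\ref{lem:team} no
guard or vertex agent holds a good of $Q$. Hence the edge agents hold all of
$Q$, while the vertex agents hold all of $P$. Put $x_v=|\pi(v)|$. Since neither
$u$ nor $v$ envies the edge agent $uv$, we have
$|\pi(uv)|\le\min(x_u,x_v)\le x_ux_v$. Therefore
\[
\binom k2=\sum_{uv\in E}|\pi(uv)|\le\sum_{uv\in E}x_ux_v .
\]
The right-hand side counts the unordered pairs of goods of $P$ whose holders are
adjacent in $G$. As $P$ has only $\binom k2$ pairs, any two goods of $P$ have
adjacent, and hence distinct, holders. These $k$ holders form a clique.
\end{proof}

\subsection{NP-hardness for vertex cover number two}

Here a single agent selects the whole clique. To stop her from taking both goods
of a forbidden pair, we add an agent who approves that pair and one private
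good. Bouveret et al.~\cite[Theorem~4.1]{BCEIP} use this device, with non-binary
values, in their model of connected bundles.

\begin{theorem}\label{thm:vc}
\GEFA with $0/1$ valuations is NP-complete, even if the graph is a tree with a
vertex cover of size two.
\end{theorem}

\begin{proof}
Let $(G=(V,E),k)$ be an instance of \textsc{Clique}. The goods are the vertices
of $G$, a set $Z$ of $k$ further goods, and a good $d_{uv}$ for each non-edge
$\{u,v\}$ of $G$. The agents are as follows.
\begin{itemize}
\item A \emph{chooser} $c$ approves $V\cup Z$, a \emph{rival} $r$ approves $Z$,
and a \emph{collector} $s$ approves $V$.
\item For each non-edge $\{u,v\}$, an agent $a_{uv}$ approves $\{u,v,d_{uv}\}$.
\item There are guards $g_0,\dots,g_k$ who approve $Z$.
\end{itemize}
Join $c$ to $g_0$, attach $r$ and all the $a_{uv}$ to $c$ as leaves, and attach
$s,g_1,\dots,g_k$ to $g_0$ as leaves. The result is a tree with vertex cover
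$\{c,g_0\}$.

In the forward direction, take a clique $X$ on $k$ vertices. Give $X$ to $c$,
$V\setminus X$ to $s$, $Z$ to $r$, and each $d_{uv}$ to $a_{uv}$. This is
Pareto-efficient. The chooser values her own bundle and the rival's at $k$, and
those of her other neighbors at $0$. Each $a_{uv}$ values her own bundle at $1$
and $X$ at no more than $1$. No other agent has a neighbor holding a good that
she approves. Thus there is no envy.

In the reverse direction, take a Pareto-efficient and locally envy-free
allocation. The guards are a team of $k+1$ agents for $Z$, so by
Lemma~\ref{lem:team} neither they nor $c$ hold a good of $Z$. Thus $r$, the only
other approver, holds all of $Z$. Since $c$ does not envy $r$, she holds at
least $k$ goods of $V$. If two of them formed a non-edge $\{u,v\}$, then
$a_{uv}$ would value the chooser's bundle at $2$ and her own at no more than
$1$. So the vertices held by $c$ are pairwise adjacent.
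\end{proof}

This is a polynomial-time reduction from \textsc{Clique} in which the new
parameter is constant, so we obtain the following.

\begin{corollary}
Parameterized by the vertex cover number of the graph, \GEFA with $0/1$
valuations is W[1]-hard, and it is not in XP unless $\mathrm P=\mathrm{NP}$.
\end{corollary}

\section{Proportionality for Graphs}

\subsection{Local Proportionality: NP-hardness on paths}

\begin{theorem}\label{thm:lp}
\LPA with $0/1$ valuations is NP-complete, even if the graph is a path and each
agent approves at most three goods.
\end{theorem}

\begin{proof}
Use the reduction of Theorem~\ref{thm:path}. The allocation built in the forward
direction is locally envy-free, and hence locally proportional. The reverse
direction uses fairness only through Lemma~\ref{lem:team}, for which local
proportionality is enough.
\end{proof}

\subsection{Quasi-Global Proportionality: A Matching Algorithm}

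Misra and Nayak treat this case with a totally unimodular integer program. One
can instead match copies of agents to goods, a standard technique for binary
valuations (see, for example,~\cite[Theorem~2]{BKLS}).

\begin{theorem}\label{thm:qp}
For $0/1$ valuations and any undirected graph, one can find a Pareto-efficient
and quasi-globally proportional allocation, or report that none exists, in
polynomial time.
\end{theorem}

\begin{proof}
Agent $i$ is satisfied exactly when she holds at least
$t_i=\lceil |R_i|/(d(i)+1)\rceil$ approved goods. Form a bipartite graph with
$t_i$ copies of each agent $i$ on one side and $R$ on the other, joining each
copy of $i$ to the goods of $R_i$. A quasi-globally proportional allocation
yields a matching that covers all the copies. Conversely, given such a matching,
give each agent the goods matched to her copies, and give each unmatched good to
any approver. Every agent is satisfied, and the allocation is Pareto-efficient
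by Observation~\ref{obs:po}. A maximum bipartite matching can be found in
polynomial time~\cite{HK}.
\end{proof}

\section{Concluding Remarks}

Each of the hardness results of~\cite{MN} can be traced to the fact that a
connected group of agents with the same valuation is served entirely or not at
all. A group with as many members as approved goods makes a yes-or-no choice,
which gives hardness on paths. A larger group keeps its goods away from its
neighbors, which gives the other two reductions.

Theorem~\ref{thm:vc} does not cover vertex cover number one, and we leave open
the complexity of \GEFA with $0/1$ valuations on stars. Also, our reverse
directions use the fact that goods go to agents who approve them. They do not
address the variant in which Pareto efficiency is replaced by the requirement
that all goods be allocated.

\end{document}
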